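# Optimal Learning Rates for Distribution Regression with Markov Bags: Learning Before the Chains Mix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distribution regression when each of the $l$ bags is a record of $N$ dependent measurements. Every bag is generated by its own unknown, possibly hidden, reversible Markov chain with spectral gap at least $\gamma$. For radial kernels of exact Hölder exponent $h\in(0,1)$ on mean embeddings, under the usual regularity and capacity conditions, we prove that the minimax squared $L^2$ error has order
$$l^{-\frac{4\alpha r}{4\alpha r+1}}+\bigl(1+\gamma N\min\{N,\log l\}\bigr)^{-2rh}$$
for all $l$, $N$ and $\gamma$, with no logarithmic gap. We also prove universal consistency whenever $l\to\infty$ and $\gamma N\min\{N,\log l\}\to\infty$. The regression function can therefore be learned from bags much shorter than the relaxation time $1/\gamma$, down to its square root, even though the empirical distributions of the bags do not converge. This fails without reversibility. The algorithm extrapolates kernel features with Chebyshev polynomials, and the analysis represents their bias through a unitary group.

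**Keywords:** Distribution regression, mean embedding, reversible Markov chain, integral operator, minimax learning rate

## 1 Introduction

Many data sets attach one label to a whole record of measurements. Distribution regression models the $i$th record as a bag $\{x_{i,j}\}_{j=1}^N$ of points in a compact metric space $\tilde X$, drawn from an unobserved distribution $x_i$. It asks how the label $y_i$ depends on $x_i$. The learning theory of this problem [2, 9, 13, 18] centres on how large $N$ must be, and it assumes that the points of a bag are independent.

The standard motivating example does not fit this assumption. In the version of Fang, Guo and Zhou [9], $x_i$ describes a patient, and the bag consists of blood tests taken at the times $j/N$ of a fixed period. As $N$ grows, consecutive tests become nearly equal. The empirical distribution of the bag then approaches the random occupation measure of that period and stays away from $x_i$. It is natural to conclude that each patient must be followed for much longer than the underlying process needs to mix. We show that this conclusion is false for reversible dynamics, and we determine the best possible rate.

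Let $k$ be a Mercer kernel on $\tilde X$ with reproducing kernel Hilbert space (RKHS) $H$. The mean embedding of a distribution $x$ is $\mu_x=\int k(\cdot,u)\,dx(u)$. These embeddings form a compact convex set $X_\mu\subset H$, which we assume has more than one point. Let $\rho$ be the law of $(\mu_x,y)$, and let $f_\rho(\mu_x)=E[y\mid\mu_x]$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_{X_\mu}}$, where $\rho_{X_\mu}$ is the marginal of $\rho$.

By a *chain* we mean a triple $(P,\varpi,\chi)$. Here $P$ is a Markov kernel on a standard Borel space, reversible with respect to a probability measure $\varpi$, and $\chi$ is a measurable map into $\tilde X$. The chain has *gap at least* $\gamma\in(0,1]$ if
$$\langle u,Pu\rangle_\varpi\le(1-\gamma)\|u\|_\varpi^2\quad\text{for all real }u\in L^2(\varpi)\text{ with mean zero}.\tag{1}$$
Its distribution is $x=\varpi\circ\chi^{-1}$. Its bag is the image under $\chi$ of $N$ consecutive states of a stationary trajectory.

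A *population* is a joint law of a measurably parametrized chain and a label. We assume that, given the chain, the label is independent of the trajectory and has mean $f_\rho(\mu_x)$. The sample $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^l$ comes from $l$ independent members of the population. The chains are unknown and may all differ. The model includes independent bags, with $\gamma=1$, and it allows independent measurement noise.

We now define the algorithm. Let $K$ be a Mercer kernel on $X_\mu$ with RKHS $(\mathcal H_K,\|\cdot\|_K)$, and write $K_a=K(a,\cdot)$. Choose an integer $1\le m\le(N-1)/8$ and put $b=\lfloor(N-1)/(8m)\rfloor$. With $T_m$ the Chebyshev polynomial, define weights $w_n$ by
$$F_m(\zeta)=\frac{1-T_m(\zeta)}{m^2(1-\zeta)},\qquad \zeta=\Bigl(\frac{1+z}2\Bigr)^b,\qquad q(z)=z^{mb}\bigl(\zeta F_m(\zeta)\bigr)^3=\sum_{n=mb}^{4mb}w_nz^n.\tag{2}$$
Each bag is read forwards and backwards from its middle index $j_0=\lceil N/2\rceil$. For every $i$, $n$ and sign, independently draw $(\beta_0,\dots,\beta_n)$ uniformly from the probability simplex, and set
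$$\hat\mu^\pm_{i,n}=\sum_{j=0}^n\beta_j\,k(\cdot,x_{i,j_0\pm j}),\qquad \Phi_i^\pm=\sum_nw_nK_{\hat\mu^\pm_{i,n}}.$$
Writing $(u\otimes v)f=\langle f,v\rangle_K\,u$, let
$$L_{K,\hat D}=\frac1l\sum_{i=1}^l\Phi_i^-\otimes\Phi_i^+,\qquad f_{\hat D,\lambda}=(L_{K,\hat D}+\lambda I)^{-1}\frac1l\sum_{i=1}^ly_i\Phi_i^-,\tag{3}$$
with $f_{\hat D,\lambda}=0$ if the inverse does not exist. Computing (3) amounts to solving one $l\times l$ linear system. The output $\hat f$ is $f_{\hat D,\lambda}$ clipped to $[-M,M]$, where $M$ bounds the labels.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 bounds the bias of the features $\Phi_i^\pm$, which is the main step of the upper bound. Section 5 proves the main results, including the lower bounds. The appendix proves a lemma on the polynomial $q$.

## 2 Main Results

Throughout, $l\ge3$, $|y|\le M$ almost surely, and $B_k=\sup_uk(u,u)$. The kernel $K$ is radial:
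$$K(a,a')=\int_0^\infty e^{-t\|a-a'\|_H^2}\,d\nu(t),\tag{4}$$
where $\nu$ is a probability measure that is not concentrated at $0$. As in [9, 18], we assume that for some $h\in(0,1]$ and $L>0$,
$$\|K_a-K_{a'}\|_K\le L\|a-a'\|_H^h,\qquad a,a'\in X_\mu.\tag{5}$$
We call $h$ *exact* if the reverse inequality also holds with some positive constant. The kernels $\exp(-\|a-a'\|_H^{2h})$ have exact exponent $h$, and the exponential kernel is the case $h=\frac12$. The Gaussian, Cauchy and inverse multiquadric kernels satisfy (5) with $h=1$.

Let $L_Kg=\int K_a\,g(a)\,d\rho_{X_\mu}(a)$ be the integral operator. Put
$$\mathcal N(\lambda)=\operatorname{Tr}\bigl(L_K(L_K+\lambda I)^{-1}\bigr),\qquad f_\lambda=L_K(L_K+\lambda I)^{-1}f_\rho.$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, $K$, $M$ and the parameters in (5) and (7), and never on $l,N,\gamma,m,\lambda$.

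**Theorem 1.** *Assume that almost every chain has gap at least $\gamma$. Put $\Gamma=e^{15m}$. If $(\gamma Nm)^{-h}\le\lambda\le1$ and $\Gamma\le l\lambda$, then*
$$E\|\hat f-f_\rho\|_\rho^2\le C\left\{\|f_\lambda-f_\rho\|_\rho^2+\frac{\mathcal N(\lambda)+\Gamma(1+\|f_\lambda\|_K^2)}l+\frac1\lambda\exp\Bigl(-\frac{l\lambda}{C\Gamma}\Bigr)\right\}.\tag{6}$$

For explicit rates we use the regularity and capacity conditions of [9]. For $\frac12\le r\le1$ and $\alpha>\frac12$, they read
$$f_\rho=L_K^rg_\rho\ \text{ with }\|g_\rho\|_\rho\le R,\qquad \mathcal N(\lambda)\le c_0\lambda^{-\frac1{2\alpha}}\ \text{ for all }\lambda>0.\tag{7}$$
Let $\mathcal R(l,N,\gamma)$ be the minimax value of $E\|\hat f-f_\rho\|_\rho^2$. The infimum is over all estimators based on $\hat D$, randomized ones included, and the supremum is over all populations satisfying (1) and (7). Define the *effective bag size*
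$$n_*=1+\gamma N\min\{N,\log l\}.$$

In all lower bounds we assume that $\dim H=\infty$ and that $c_0$ exceeds a constant depending on $k$, $K$ and $\alpha$. The first condition holds for every characteristic kernel on an infinite space $\tilde X$.

**Theorem 2.** *For all $l\ge3$, $N\ge1$ and $\gamma\in(0,1]$,*
$$\mathcal R(l,N,\gamma)\le C\Bigl(l^{-\frac{4\alpha r}{4\alpha r+1}}+n_*^{-2rh}\Bigr).\tag{8}$$
*Once $l$ and $n_*$ exceed a constant, algorithm (3) attains this bound with*
$$m=\min\Bigl\{\Bigl\lfloor\frac{N-1}8\Bigr\rfloor,\Bigl\lceil\frac{\log l}{30(4\alpha+1)}\Bigr\rceil\Bigr\},\qquad \lambda=\max\bigl\{l^{-\frac{2\alpha}{4\alpha r+1}},(\gamma Nm)^{-h}\bigr\}.\tag{9}$$
*If $h<1$ is exact, then for the same range of $l,N,\gamma$,*
$$\mathcal R(l,N,\gamma)\ge c\Bigl(l^{-\frac{4\alpha r}{4\alpha r+1}}+n_*^{-2rh}\Bigr).\tag{10}$$

The same quantity decides whether learning is possible at all.

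**Theorem 3.** *Let $l\to\infty$, with $N$ and $\gamma$ depending on $l$.*

*(a) If $n_*\to\infty$, then algorithm (3) with the Gaussian kernel $K$, and with $m,\lambda$ depending only on $l,N,\gamma$, satisfies $E\|\hat f-f_\rho\|_\rho^2\to0$. This holds for every fixed $\rho$, uniformly over all dynamics satisfying (1).*

*(b) If $n_*\not\to\infty$, then $\mathcal R(l,N,\gamma)\not\to0$ for every kernel satisfying (4) and (5), including the Gaussian kernel.*

Decay of correlations cannot take the place of reversibility.

**Proposition 4.** *Drop reversibility, and replace (1) by the condition that $|\operatorname{Corr}(u(x_{i,j}),v(x_{i,j+n}))|\le(1-\gamma)^n$, given the chain, for all square integrable $u,v$. If $h<1$ is exact, then the minimax risk is at least $c(1+\gamma N)^{-4rh}$ for every $l$.*

## 3 Comparison and Discussion

A record of length $N$ contains about $\gamma N$ effectively independent points. The analyses in [2, 9, 13, 18] all need the observed bag to approximate $x_i$, which here would require $\gamma N\to\infty$. By Theorem 3, the true condition for uniform consistency is
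$$N\gg\max\Bigl\{\frac1{\sqrt\gamma},\ \frac1{\gamma\log l}\Bigr\}.$$
This allows $\gamma N\to0$, in which case most bags may consist of a single repeated point.

In the blood test example, suppose each patient follows a stationary reversible process whose spectral gap is at least a fixed $\gamma_0>0$. Sampling at the times $j/N$ gives $\gamma=1-e^{-\gamma_0/N}\asymp1/N$. Every regression function can therefore be learned from one fixed observation period, however short. For exact $h<1$, the minimax rate is $\min\{N,\log l\}^{-2rh}$.

For independent bags, put $\lambda_l=l^{-2\alpha/(4\alpha r+1)}$. Szabó et al. [18] reach the one-stage rate of [4] with $N=\lambda_l^{-(1+2r)/h}\log l$ when $r>\frac12$. Fang, Guo and Zhou [9] remove the logarithm and include $r=\frac12$. Bachoc et al. [2] improve the analysis for the Gaussian kernel. Their Theorem 3.4 contains a term $1/(\lambda N)$, which is $O(\lambda^r)$ only for $N\gtrsim\lambda^{-1-r}$. By Theorem 2, $N\asymp\lambda_l^{-1/h}/\log l$ suffices, and no algorithm can use a smaller order when $h<1$ is exact.

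The closest work on the logarithmic effect concerns populations of independent coin tosses. Tian, Kong and Valiant [19] and Vinayak et al. [22] identified the resolution $\max\{N^{-1},(N\log l)^{-1/2}\}$ for estimating the law of the coin bias; see also [15]. This is the order of $n_*^{-1/2}$ at $\gamma=1$. Our lower bound for long bags follows their idea of matching moments. For short bags, the laws of whole trajectories must be matched while the label still depends on $x_i$ alone, and this needs a different construction.

Dang, Patil and Rinaldo [8] obtain a minimax rate with a similar two-term form for Gaussian linear regression with noisy covariates. Markov dependence has also been studied in learning from a single trajectory [11] and in finite mixtures of chains [12]. We know of no earlier minimax rate for distribution regression with dependent bags.

Several ingredients of the proof are classical:

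- Chebyshev polynomials give a square-root speed-up for powers of a reversible kernel [5].
- Signed weights give extrapolation by a logarithmic factor in the unseen species problem [16].
- The random weights $\beta_j$ are those of the Bayesian bootstrap [17].
- Using one replicate as an instrument for another is standard in measurement error models [6].

The Chebyshev argument by itself treats linear statistics of a trajectory. Lemma 6 extends it to all complex exponentials of time averages, and hence to radial kernels. Its proof combines the Weyl functional calculus [1] with a solution of the Poisson equation, as used in [14].

Our results have some limits. Unlike [9], we require $K$ to be radial. For $h=1$ we determine the consistency threshold, but do not claim that (8) is sharp. The constants in (9) are far from optimized. Finally, as in [9, 18], the loss concerns $f_\rho$ at true embeddings, so applying $\hat f$ to a new individual still requires a good estimate of that individual's distribution.

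## 4 Bounding the Bias of the Features by Extrapolation

Put $S=m^2b$ and $\Lambda=27^m$. Since $mb\ge N/18$, we have $S\ge Nm/18$. The following lemma is proved in the appendix.

**Lemma 5.** *The weights in (2) satisfy $\sum_nw_n=1$ and $\sum_n|w_n|\le\Lambda$. There is a Schwartz function $\psi$ such that*
$$q(z)=\int_{\mathbb R}\psi(\tau)e^{-\mathrm i\tau S(1-z)}\,d\tau\quad\text{on a neighbourhood of }[-1,1],\tag{11}$$
*and $\int|\psi(\tau)|(1+|\tau|^{-1})\,d\tau$ is bounded by an absolute constant.*

In this section we fix one chain with gap at least $\gamma$ and drop the index $i$. Write $\mu=\mu_x$, and index the trajectory so that $Z_0$ is its middle state. By reversibility, given $Z_0$, the sequences $(Z_j)_{j\ge0}$ and $(Z_{-j})_{j\ge0}$ are independent Markov chains with the same kernel $P$.

Let $A=I-P$. On functions with mean zero, $A$ has an inverse of norm at most $1/\gamma$. For a bounded real function $V$, define
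$$u_n(z)=E\Bigl[\exp\Bigl(\mathrm i\sum_{j=0}^n\beta_jV(Z_j)\Bigr)\Bigm|Z_0=z\Bigr].$$

**Lemma 6.** *If $V$ has mean zero and $U=A^{-1}V$, then*
$$\Bigl\|\sum_nw_nu_n-1\Bigr\|_\varpi\le C\min\Bigl\{1,\frac{\|U\|_\varpi+\|VU\|_\varpi}S\Bigr\}.\tag{12}$$

*Proof.* We also write $V$ for multiplication by $V$ on complex $L^2(\varpi)$. The Dyson series and the Markov property give
$$e^{\mathrm i(V+\tau P)}1=\sum_{n\ge0}\frac{(\mathrm i\tau)^n}{n!}E_\beta\bigl[e^{\mathrm i\beta_0V}Pe^{\mathrm i\beta_1V}\cdots Pe^{\mathrm i\beta_nV}\bigr]1=\sum_{n\ge0}\frac{(\mathrm i\tau)^n}{n!}u_n.$$
Fix $g\in L^2(\varpi)$ and put $\varphi(\tau)=\langle e^{\mathrm i(V+\tau P)}1,g\rangle_\varpi$. The operators $V$ and $P$ are self-adjoint and $\|P\|\le1$. Hence $\varphi$ is entire and $|\varphi(\tau)|\le\|g\|_\varpi e^{|\operatorname{Im}\tau|}$.

By the Paley–Wiener–Schwartz theorem [10, Theorem 7.3.1], there is a distribution $\mathcal U$ supported in $[-1,1]$ with $\varphi(\tau)=\mathcal U(e^{\mathrm i\tau z})$. Comparing Taylor coefficients gives $\mathcal U(z^n)=\langle u_n,g\rangle_\varpi$. Apply $\mathcal U$ to both sides of (11). Since $g$ is arbitrary,
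$$\sum_nw_nu_n=\int_{\mathbb R}\psi(\tau)\,e^{\mathrm i(V-S\tau A)}1\,d\tau.\tag{13}$$
The weights on the left may be exponentially large, but the right side is a bounded average of unitary operators.

For real $s\ne0$, the operator $G=V-sA$ is self-adjoint and satisfies $G(1+U/s)=VU/s$. Using $\|e^{\mathrm iG}v-v\|_\varpi\le\|Gv\|_\varpi$ with $v=1+U/s$, we get
$$\|e^{\mathrm iG}1-1\|_\varpi\le\min\Bigl\{2,\frac{2\|U\|_\varpi+\|VU\|_\varpi}{|s|}\Bigr\}.$$
Insert this into (13) with $s=S\tau$. Since $\int\psi=q(1)=1$, Lemma 5 gives (12). □

Let $\bar\Phi=E[\Phi^+\mid Z_0]=E[\Phi^-\mid Z_0]$, and let $\Theta=\bar\Phi-K_\mu\in\mathcal H_K$ be its bias.

**Proposition 7.** *For every chain with gap at least $\gamma$,*
$$E\|\Theta\|_K^2\le C(\gamma Nm)^{-h},\qquad \sup_{a\in X_\mu}\bigl(E\,\Theta(a)^2\bigr)^{1/2}\le C(\gamma Nm)^{-h},\tag{14}$$
$$\|\Phi^\pm\|_K\le\Lambda,\qquad E\|\Phi^\pm-K_\mu\|_K^2\le C\Lambda^2(\gamma N)^{-h}.\tag{15}$$

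*Proof.* Put $\Psi(s)=\int\min\{1,ts\}\,d\nu(t)$. By (4),
$$\Psi(\|a-a'\|_H^2)\le\|K_a-K_{a'}\|_K^2\le2\Psi(\|a-a'\|_H^2).\tag{16}$$
Since $X_\mu$ contains a segment and $\Psi\le1$, condition (5) gives $\Psi(s)\le Cs^h$ for all $s>0$.

Given $Z_0=z$, we have $\Theta=\int K_a\,d\mathsf m_z(a)$, where
$$\mathsf m_z=\sum_nw_n\operatorname{Law}(\hat\mu_n^+\mid Z_0=z)-\delta_\mu.$$
Let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace of $H$. Let $K'$ be the kernel (4) composed with the orthogonal projection onto this subspace, so that
$$K'(a,a')=\int E_\xi\,e^{\mathrm i\sqrt{2t}\langle\xi,a-a'\rangle_H}\,d\nu(t).$$
Take $V(z)=\sqrt{2t}\,\langle\xi,k(\cdot,\chi(z))-\mu\rangle_H$, and let $\varepsilon_{t,\xi}=\sum_nw_nu_n-1$ for this $V$. Then
$$\iint K'\,d\mathsf m_z\,d\mathsf m_z=\int E_\xi|\varepsilon_{t,\xi}(z)|^2\,d\nu(t),\qquad \Bigl|\int K'(a,\cdot)\,d\mathsf m_z\Bigr|\le\int E_\xi|\varepsilon_{t,\xi}(z)|\,d\nu(t).\tag{17}$$

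Both $V(z)$ and $U(z)$ are linear in $\xi$, so they are centred Gaussian variables. Also $E_\xi V(z)^2\le8B_kt$. Therefore
$$E_\xi\|U\|_\varpi^2\le\frac{8B_kt}{\gamma^2},\qquad E_\xi\|VU\|_\varpi^2\le3\int E_\xi V^2\,E_\xi U^2\,d\varpi\le\frac{3(8B_kt)^2}{\gamma^2}.$$
Lemma 6 now gives
$$\bigl(E_\xi\|\varepsilon_{t,\xi}\|_\varpi^2\bigr)^{1/2}\le C\min\Bigl\{1,\frac{1+t}{\gamma S}\Bigr\}.$$
By the bound on $\Psi$, this quantity and its square both have $\nu$-integral at most $C(\gamma S)^{-h}$. Integrate the first relation in (17) against $\varpi$, and apply Minkowski's inequality in $L^2(\varpi)$ to the second. As the subspace increases to $H$, $K'\to K$ boundedly, and (14) follows.

The first bound in (15) holds because $\|K_a\|_K=1$. For the second, put $\phi_j=k(\cdot,\chi(Z_j))-\mu$. By the spectral theorem,
$$E\langle\phi_j,\phi_{j'}\rangle_H=\int s^{|j-j'|}\,d\varsigma(s)$$
for a positive measure $\varsigma$ on $[-1,1-\gamma]$ of mass at most $B_k$. On that interval, $\sum_{j'=0}^ns^{|j-j'|}\le2/\gamma$ for $0\le j\le n$. Since $E\beta_j\beta_{j'}=(1+\delta_{jj'})/((n+1)(n+2))$, we obtain
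$$E\|\hat\mu_n^\pm-\mu\|_H^2\le\frac{3B_k}{\gamma n}.$$
Only indices $n\ge N/18$ occur in (2). So (5) and the inequalities of Jensen and Minkowski give (15). □

## 5 Proofs of Main Results

From now on, expectations also run over the population.

*Proof of Theorem 1.* Given the chain and $Z_0$, the variables $y$, $\Phi^+$ and $\Phi^-$ are independent. Hence
$$\bar L_K:=E[L_{K,\hat D}]=E[\bar\Phi\otimes\bar\Phi]$$
is a positive operator, despite the signs of the weights. On $\mathcal H_K$ we have $L_K=E[K_\mu\otimes K_\mu]$, and (14) gives $L_K+\lambda I\preceq C(\bar L_K+\lambda I)$. With $W=(\bar L_K+\lambda I)^{-1/2}$, it follows that
$$\|Wf\|_\rho\le C\|f\|_K,\qquad E\|WK_\mu\|_K^2\le C\mathcal N(\lambda).\tag{18}$$
By (15), $E\|\Phi^\pm-K_\mu\|_K^2\le C\Lambda^2m\lambda$. Together with (18), this yields
$$\|W\Phi^\pm\|_K^2\le\frac{\Lambda^2}\lambda,\qquad E\|W\Phi^\pm\|_K^2\le C\bigl(\mathcal N(\lambda)+\Lambda^2m\bigr),\qquad \bigl\|E[W\Phi^\pm\otimes W\Phi^\pm]\bigr\|\le C\Lambda^2m.\tag{19}$$
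Note also that $\Lambda^4m\le\Gamma$.

We use the following form of the intrinsic-dimension Bernstein inequality [20, Theorem 7.3.1], which extends to separable Hilbert spaces by finite-rank compression. Let $\Xi_i$ be independent copies of a random operator $\Xi$. Suppose that $\|\Xi\|$, $\|E\Xi\Xi^*\|$ and $\|E\Xi^*\Xi\|$ are at most $v$, and that $E\|\Xi\|_{HS}^2\le v'$. Then, with an absolute constant $C$,
$$\mathbb P\Bigl(\Bigl\|\frac1l\sum_{i=1}^l\Xi_i-E\Xi\Bigr\|>\frac12\Bigr)\le C\Bigl(1+\frac{v'}v\Bigr)e^{-l/(Cv)}.$$
By (19), this applies to $\Xi=W\Phi^-\otimes W\Phi^+$ with $v=C\Gamma/\lambda$ and $v'=v/\lambda$. So the event $\|W(L_{K,\hat D}-\bar L_K)W\|\le\frac12$ fails with probability at most $C\lambda^{-1}e^{-l\lambda/(C\Gamma)}$. Since $\hat f$ is clipped, its failure contributes the last term of (6).

On this event, $W(L_{K,\hat D}+\lambda I)W$ has an inverse of norm at most $2$. Put $\varrho_i=y_i-\langle f_\lambda,\Phi_i^+\rangle_K$. Then (3) and (18) give
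$$\|f_{\hat D,\lambda}-f_\lambda\|_\rho\le C\Bigl\|\frac1l\sum_{i=1}^l\varrho_iW\Phi_i^-\Bigr\|_K+C\lambda\|Wf_\lambda\|_K.\tag{20}$$
Write $f_\lambda=L_Kg_\lambda$ with $g_\lambda=(L_K+\lambda I)^{-1}f_\rho$, and put $\mathcal A=\|f_\lambda-f_\rho\|_\rho=\lambda\|g_\lambda\|_\rho$. Since $\langle Wf_\lambda,f\rangle_K=\langle g_\lambda,Wf\rangle_\rho$, the last term of (20) is at most $C\mathcal A$.

Next we bound the mean of the sum in (20). Conditional independence gives
$$E[\varrho W\Phi^-]=E[\bar\varrho\,W\bar\Phi],\qquad \bar\varrho=f_\rho(\mu)-f_\lambda(\mu)-\langle f_\lambda,\Theta\rangle_K.$$
Because $W\bar L_KW\preceq I$, the Schwarz inequality bounds the norm of this mean by $(E\bar\varrho^2)^{1/2}$. Moreover, $\langle f_\lambda,\Theta\rangle_K=\int\Theta(a)g_\lambda(a)\,d\rho_{X_\mu}(a)$. By the second bound in (14), its root mean square is at most $C\lambda\|g_\lambda\|_\rho$. The mean therefore has norm at most $C\mathcal A$.

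For the variance, split
$$\varrho=(y-f_\rho(\mu))+(f_\rho-f_\lambda)(\mu)-\langle f_\lambda,\Phi^+-K_\mu\rangle_K.$$
Applying (19) to the three parts gives
$$\frac1lE\|\varrho W\Phi^-\|_K^2\le\frac Cl\Bigl(\mathcal N(\lambda)+\Lambda^2m+\frac{\Lambda^2\mathcal A^2}\lambda+\Lambda^4m\|f_\lambda\|_K^2\Bigr).$$
We have $\Lambda^2\le l\lambda$, and clipping does not increase the distance to $f_\rho$. This proves (6). □

The lower bounds use two elementary facts.

**Lemma 8.** *(a) For every finite-dimensional subspace $\mathcal V\subset\mathcal H_K$,*
$$\mathcal N(\lambda)\le\dim\mathcal V+\lambda^{-1}E\operatorname{dist}(K_\mu,\mathcal V)^2.$$
*(b) Let $h<1$ be exact and $0<\delta\le1$. Take any $\delta$-separated points of $X_\mu$ lying in an affine subspace of dimension $d$. The smallest eigenvalue of their $K$-Gram matrix is at least $c_d\delta^{2h}$.*

*Proof.* By Ky Fan's principle, the eigenvalues of $L_K$ after the first $\dim\mathcal V$ sum to at most $E\operatorname{dist}(K_\mu,\mathcal V)^2$. This gives (a).

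For (b), let $\bar\nu(t)=\nu((t,\infty))$. Then $\bar\nu(t)\le\Psi(1/t)\le Ct^{-h}$. For small $s$ and $0<\varepsilon<1$, exactness and (16) give
$$cs^h\le\Psi(s)=s\int_0^{1/s}\bar\nu(t)\,dt\le C\varepsilon^{1-h}s^h+\bar\nu(\varepsilon/s).$$
Fixing a small $\varepsilon$ shows that $\bar\nu(t)\ge ct^{-h}$ for $t\ge1$.

By a volume comparison, the off-diagonal row sums of the Gram matrix of $e^{-t\|a-a'\|_H^2}$ are at most $\sum_{j\ge1}(2j+3)^de^{-t\delta^2j^2}$. This is at most $\frac12$ for $t\ge C_d\delta^{-2}$. For all other $t$, the matrix is positive semidefinite. Integrating against $\nu$ proves (b). □

Choose three points of $\tilde X$ with affinely independent embeddings, and let $\bar x$ be the uniform distribution on them. Choose signed measures $v_1,v_2$ of mass zero on these points whose embeddings are orthogonal and have equal nonzero norms. Scale them so that
$$x_\theta=\bar x+v_1\cos\theta+v_2\sin\theta$$
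always gives each point a mass within $\frac1{12}$ of $\frac13$. The embeddings $\mu_\theta$ of $x_\theta$ form a circle.

Let $J$ be a positive multiple of $\bar\alpha=\lceil\alpha\rceil$, and put $\theta_j=\pi j/(8J)$ for $-8J<j\le8J$. Let $\varkappa_J$ be the smallest eigenvalue of the Gram matrix of the points $\mu_{\theta_j}$. Gaussian kernels are strictly positive definite, so $\varkappa_J>0$. If $h<1$ is exact, then $\varkappa_J\ge cJ^{-2h}$ by Lemma 8. We call $\mu_0$ and $\mu_\pi$ the *anchors*, and we put $\epsilon=\min\{R,M\}/4$.

**Lemma 9.** *There are probabilities $\rho_j$ on the points $\mu_{\theta_j}$ and functions $f_0,f_1\in\mathcal H_K$ with the following properties.*

*(i) Both $f_\pm=f_0\pm f_1$ satisfy (7) for this marginal, and $|f_0|,|f_1|\le\epsilon$.*

*(ii) $\|f_1\|_\rho\ge c\varkappa_J^r$.*

*(iii) Each anchor has mass at least $\frac14$, and $f_1$ vanishes at both anchors. The number $\Delta=f_0(\mu_0)-f_0(\mu_\pi)$ is positive and does not depend on $J$.*

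*(iv) The numbers $\sigma_j=\rho_jf_1(\mu_{\theta_j})$ satisfy $\sum_j\sigma_je^{\mathrm in\theta_j}=0$ for all integers $|n|\le J$.*

*Proof.* Let $p_j$ be proportional to $F_{J/\bar\alpha}(\cos\theta_j)^{\bar\alpha}$, with $\sum_jp_j=\frac12$. The formula
$$F_n(\cos\theta)=\Bigl(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Bigr)^2$$
gives $p_1\ge c$ and $p_j\le C(1+|j|)^{-2\bar\alpha}$. Obtain $\rho_j$ from $p_j$ by adding $\frac14$ at each anchor.

Apply Lemma 8(a) to the span of the kernel sections at the anchors and at the points with $|j|\le n$. This gives $\mathcal N(\lambda)\le Cn+Cn^{1-2\alpha}/\lambda$. For $\lambda\le1$, the choice $n=\lceil\lambda^{-1/(2\alpha)}\rceil$ yields the capacity condition. For $\lambda>1$, it follows from $\mathcal N(\lambda)\le1/\lambda$.

Let $g(\mu_{\theta_j})=\sin(4J\theta_j)=\sin(\pi j/2)$, and define
$$f_0=\frac\epsilon4(K_{\mu_0}-K_{\mu_\pi}),\qquad f_1=\epsilon\,\frac{L_Kg}{\|L_K^{1-r}g\|_\rho}.$$
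The function $f_0$ is the image under $L_K$ of a function supported on the anchors and bounded by $\epsilon$. Since $\|L_K\|\le1$, both $f_0$ and $f_1$ are images under $L_K^r$ of functions with $\|\cdot\|_\rho\le\epsilon$. Their $K$-norms, and hence their supremum norms, are therefore at most $\epsilon$. This proves (i).

Hölder's inequality gives $\|L_K^{1-r}g\|_\rho\le\|L_Kg\|_\rho^{1-r}\|g\|_\rho^r$. As $\|g\|_\rho\le1$, we obtain
$$\|f_1\|_\rho\ge\epsilon\Bigl(\frac{\|L_Kg\|_\rho}{\|g\|_\rho}\Bigr)^r\ge\epsilon\langle g,L_Kg\rangle_\rho^r\ge\epsilon(\varkappa_Jp_1^2)^r,$$
which is (ii).

Since $g$ vanishes at the anchors, $L_Kg$ is the cyclic convolution of the odd sequence $gp$ with an even sequence. So $f_1$ is odd and vanishes at the anchors. Also $\Delta=\frac\epsilon4\|K_{\mu_0}-K_{\mu_\pi}\|_K^2$. This proves (iii).

Finally, consider frequencies modulo $16J$. Those of $p$ lie in $[-J,J]$, so those of $gp$ and of $f_1$ lie in $\pm[3J,5J]$. Those of $\sigma=f_1p$ then lie in $\pm[2J,6J]$, which proves (iv). □

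**Proposition 10.** *There is a constant $C_1$ such that $\mathcal R(l,N,\gamma)\ge c\varkappa_J^{2r}$ whenever $J\ge C_1\sqrt{n_*}$ and $\gamma N\le l^{1/h}$.*

*Proof.* We construct two populations with the marginal of Lemma 9 and regression functions $f_\pm$. Labels take the values $\pm M$ and, given $x$, are independent of the chain.

Write $\|\cdot\|_1$ for the total variation norm. Let $\mathsf B_\pm$ be the law of one bag, and let $\mathsf F_\pm(\cdot)=E_\pm[y;\ \text{bag}\in\cdot\,]$. It suffices to show that
$$\|\mathsf B_+-\mathsf B_-\|_1+M^{-1}\|\mathsf F_+-\mathsf F_-\|_1\le1/l.\tag{21}$$
Indeed, the left side bounds the distance between the two laws of a labelled bag. The two laws of $\hat D$ then have a common part of mass at least $\frac12$. So every estimator has risk at least $\frac12\|f_1\|_\rho^2$ under one of them, and Lemma 9(ii) applies.

The *refreshing chain* $(\theta,s)$ keeps its state with probability $1-s$ and otherwise redraws it from $x_\theta$. It is reversible with gap $s$. Let $\mathsf R_{\theta,s}$ be the law of its bag, and put
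$$\Sigma(s)=\sum_j\sigma_j\mathsf R_{\theta_j,s}.$$
Note that $\sum_j|\sigma_j|\le\epsilon$. In the first two cases, every individual at $\mu_{\theta_j}$ follows the refreshing chain $(\theta_j,\gamma)$. Then $\mathsf B_+=\mathsf B_-$ and $\mathsf F_+-\mathsf F_-=2\Sigma(\gamma)$.

*Case 1: $\gamma N\ge\log l$.* For real $|\tau|\le1$, the real part of $x_{\theta+\mathrm i\tau}$ is a probability vector with entries at least $\frac15$. The entries of its imaginary part have modulus at most $|\tau|/10$. Hence $\|x_{\theta+\mathrm i\tau}\|_1\le1+\tau^2$. Conditioning on the refreshing times gives
$$\|\mathsf R_{\theta+\mathrm i\tau,\gamma}\|_1\le(1+\tau^2)(1+\gamma\tau^2)^{N-1}.$$
Take $\tau=\sqrt{\log l/(\gamma N)}$, so that the right side is at most $2l$. A contour shift bounds the norm of the $n$th Fourier coefficient of $\theta\mapsto\mathsf R_{\theta,\gamma}$ by $2le^{-|n|\tau}$. By Lemma 9(iv),
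$$\|\Sigma(\gamma)\|_1\le4\epsilon\,l\,\tau^{-1}e^{-J\tau}\le4\epsilon\,l^{1+\frac1{2h}-C_1}.$$
This gives (21) for large $C_1$.

*Case 2: $\gamma N<\log l$ and $\gamma>\frac14$.* Here $n_*\ge N^2/16$, so $J\ge N$ if $C_1\ge4$. Since $\mathsf R_{\theta,\gamma}$ is a trigonometric polynomial of degree at most $N$, we have $\Sigma(\gamma)=0$.

*Case 3: $\gamma N<\log l$ and $\gamma\le\frac14$.* Now the rare bags with many refreshments could reveal $\Sigma(\gamma)$. We cancel this signal by changing the dynamics at the anchors while keeping their distributions fixed.

For a constant $C_2\ge1$ to be chosen, put
$$s_*=\min\Bigl\{\frac12,\frac{2\log l}N\Bigr\},\qquad d=\min\{N,\lceil C_2\log l\rceil\},\qquad u=d\sqrt{\gamma/s_*}.$$
Then $s_*\ge2\gamma$ and $u\le3C_2\sqrt{n_*}$.

Let $p$ be a polynomial of degree at most $d$ that is bounded by $1$ on an interval of length $\ell$. V. A. Markov's inequality [3, Section 5.2] implies that, on this interval,
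$$\frac{|p^{(n)}|}{n!}\le\frac{(2d)^{2n}}{(2n)!\,\ell^n}.$$
For the interval $[\gamma,s_*]$, Taylor expansion at $\gamma$ gives $|p(0)|\le e^{3u}$. For the interval $[0,s_*]$ and $p$ divisible by $s^J$, expansion at $0$ gives
$$|p(\gamma)|\le\sum_{n\ge J}\frac{(2u)^{2n}}{(2n)!}\le e^{6u-2J}.$$
By the Hahn–Banach and Riesz theorems, there are signed measures $\omega_0$ on $[\gamma,s_*]$ and $\omega_1$ on $[0,s_*]$ such that, whenever $\deg p\le d$,
$$\begin{aligned}&\int p\,d\omega_0=p(0),&&\|\omega_0\|_1\le e^{3u},\\ &\int p\,d\omega_1=p(\gamma)\ \text{ if }s^J\text{ divides }p,\qquad&&\|\omega_1\|_1\le e^{6u-2J}.\end{aligned}\tag{22}$$

We apply these measures to laws of bags. Consider a chain with a fixed initial law and transition matrix $Q+s(Q'-Q)$, where $Q$ and $Q'$ are stochastic. The law of its bag is a polynomial in $s$ of degree less than $N$, whose $n$th coefficient has norm at most $(2N)^n/n!$. If $d=N$, there are no terms of degree above $d$. Otherwise, on $[0,s_*]$, these terms have total norm at most
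$$\sum_{n>d}\frac{(4\log l)^n}{n!}\le e^{-d}l^{4e}\le l^{11-C_2}.\tag{23}$$
The coefficient of $s^n$ in $\mathsf R_{\theta,s}$ is a trigonometric polynomial of degree at most $n+1$. By Lemma 9(iv), $\Sigma(s)$ is therefore divisible by $s^J$.

For $a\in\{0,\pi\}$ and parameters $(\theta,s,t)$, define a chain on two copies of the three points, with $\chi$ forgetting the copy. Its stationary law $\varpi$ equals $\frac12x_\theta$ on the first copy and $\frac12(2x_a-x_\theta)\ge0$ on the second. Let $Q$ act as the refreshing chain $(\theta,s)$ on the first copy and as the identity on the second. Let $\Pi$ redraw the state from $\varpi$, and put
$$P=(1-t)Q+t\Pi.$$
This chain is reversible, has gap at least $t$, and has distribution $x_a$ for all values of the parameters. Let $\mathsf S^a_{\theta,s,t}$ be the law of its bag. At $t=0$,
$$\mathsf S^a_{\theta,s,0}=\tfrac12\mathsf R_{\theta,s}+\mathsf R_{a,0}-\tfrac12\mathsf R_{\theta,0},\qquad\text{so}\qquad \sum_j\sigma_j\mathsf S^a_{\theta_j,s,0}=\tfrac12\Sigma(s).$$

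Define a signed measure on the parameters by $\eta=2\sigma\otimes\omega_1\otimes\omega_0$. It has total mass zero, is supported on $t\ge\gamma$, and satisfies $\|\eta\|_1\le2\epsilon e^{9u-2J}$. Given $C_2$, choose $C_1$ so large that $e^{9u-2J}\le1$ and $\|\eta\|_1\le\Delta/4$.

Put $\mathsf A_a=\int\mathsf S^a\,d\eta$. Using (22) and (23), first in $t$ and then in $s$, we obtain
$$\|\mathsf A_a-\Sigma(\gamma)\|_1\le\epsilon\bigl(2\|\omega_0\|_1\|\omega_1\|_1+\|\omega_1\|_1+1\bigr)l^{11-C_2}\le4\epsilon\,l^{11-C_2}.\tag{24}$$

Let $\bar\eta=|\eta|/\|\eta\|_1$, or any law on admissible parameters if $\eta=0$. In the population with sign $\pm$, individuals away from the anchors follow the refreshing chains $(\theta_j,\gamma)$. Individuals at $\mu_0$ and at $\mu_\pi$ follow the two-copy chains, with parameters drawn respectively from
$$\bar\eta\mp\frac\eta{\rho_0\Delta}\qquad\text{and}\qquad\bar\eta\pm\frac\eta{\rho_{8J}\Delta}.$$
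These are probability measures, since $\eta$ has mass zero and $\|\eta\|_1\le\Delta/4$. As $f_1$ vanishes at the anchors,
$$\mathsf B_+-\mathsf B_-=-\frac2\Delta(\mathsf A_0-\mathsf A_\pi),\qquad \mathsf F_+-\mathsf F_-=2\Sigma(\gamma)-\frac2\Delta\bigl(f_0(\mu_0)\mathsf A_0-f_0(\mu_\pi)\mathsf A_\pi\bigr).$$
By (24), both have norm at most $Cl^{11-C_2}$, where $C$ does not depend on $C_1$ or $C_2$. Choosing first $C_2$ and then $C_1$ large proves (21). □

For $\gamma<1$, every chain in this proof is obtained by sampling a reversible continuous-time process at equally spaced times. Indeed, its transition operator is a product of commuting factors $(1-s)I+s\Pi'=\exp\bigl(\log(1-s)(I-\Pi')\bigr)$, where each $\Pi'$ is a conditional expectation. So the lower bound also applies to the blood test example of Section 3.

*Proof of Theorem 2.* If $l$ or $n_*$ is bounded by a constant, the zero estimator satisfies (8). Otherwise, the choice (9) gives $1\le\gamma Nm\asymp n_*$, and
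$$\Gamma\le e^{15}l^{\frac1{2(4\alpha+1)}},\qquad l\lambda\ge l^{\frac1{4\alpha r+1}}\ge l^{\frac1{4\alpha+1}}.$$
Thus Theorem 1 applies. By (7), $\|f_\lambda-f_\rho\|_\rho\le R\lambda^r$ and $\|f_\lambda\|_K\le R$. Also $\mathcal N(\lambda)+\Gamma\le Cl^{1/(4\alpha r+1)}$, and the exponential term in (6) is $O(1/l)$. This proves (8).

For the first term of (10), we construct a marginal with the required spectrum and then use the standard one-stage argument, as in [4]. Choose $d$ with $\vartheta=(2\alpha-1)d-2h>0$. Since $\dim H=\infty$, the set $X_\mu$ contains a $d$-dimensional cube of embeddings of distributions on $d+1$ points. Let $G_0\subset G_1\subset\cdots$ be its dyadic grids, with $|G_n|=2^{nd}$. Take $\rho_{X_\mu}$ proportional to $\sum_n2^{-n\vartheta}\operatorname{Unif}(G_n)$.

By (5) and Lemma 8(a),
$$\mathcal N(\lambda)\le2^{nd}+C\lambda^{-1}2^{-nd(2\alpha-1)}\quad\text{for every }n,$$
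which gives the capacity condition. By Lemma 8(b), $L_K$ has at least $2^{nd}$ eigenvalues of size at least $c2^{-n(\vartheta+d+2h)}=c2^{-2\alpha nd}$. So its $j$th eigenvalue is at least $cj^{-2\alpha}$.

Let $\varphi_j$ be the corresponding $L^2$-orthonormal eigenfunctions. Put $n=\lceil l^{1/(4\alpha r+1)}\rceil$ and
$$f_\omega=c'n^{-\frac12-2\alpha r}\sum_{j\le n}\omega_j\varphi_j,\qquad\omega\in\{-1,1\}^n.$$
For small $c'$, these functions satisfy (7) and are bounded by $M/4$. Use labels $\pm M$ and independent bags. Even if all the $x_i$ are revealed, flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cc'^2ln^{-1-4\alpha r}\le Cc'^2$. Assouad's lemma [21, Theorem 2.12] gives
$$\mathcal R(l,N,\gamma)\ge cn^{-4\alpha r}\ge c\,l^{-\frac{4\alpha r}{4\alpha r+1}}.$$

If $\gamma N>l^{1/h}$, then $n_*^{-2rh}\le1/l$, and (10) follows. Otherwise, apply Proposition 10 with the smallest admissible $J$. Then $J\asymp\sqrt{n_*}$, so
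$$\mathcal R(l,N,\gamma)\ge cJ^{-4rh}\ge cn_*^{-2rh}.$$
This completes the proof of (10). □

*Proof of Theorem 3.* For (a), apply Theorem 1 with $h=1$ and
$$m=\min\Bigl\{\Bigl\lfloor\frac{N-1}8\Bigr\rfloor,\Bigl\lceil\frac{\log l}{60}\Bigr\rceil\Bigr\},\qquad\lambda=\max\{l^{-1/2},(\gamma Nm)^{-1}\}.$$
Since $n_*\to\infty$, we have $N\to\infty$ and $\lambda\to0$. Also $\Gamma/(l\lambda)=O(l^{-1/4})$. The bounds $\mathcal N(\lambda)\le1/\lambda$ and $\|f_\lambda\|_K^2\le M^2/\lambda$ show that the last two terms of (6) tend to zero. The Gaussian RKHS is dense in $C(X_\mu)$ [7], so $\|f_\lambda-f_\rho\|_\rho\to0$ as well.

For (b), take a subsequence along which $n_*$ is bounded. Proposition 10 eventually applies along it with one fixed $J$, and $\varkappa_J>0$. □

*Proof of Proposition 4.* Use the marginal and the functions $f_\pm$ of Lemma 9, with labels $\pm M$. Let an individual at $\mu_\theta$ redraw its value from $x_\theta$ every $n_0=\lfloor1/\gamma\rfloor$ steps, with a uniformly random phase. The phase and the value form a stationary Markov chain.

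Two observations at distance $n$ share a draw with probability $(1-n/n_0)_+\le(1-\gamma)^n$, and are otherwise independent. So the correlation condition holds.

A bag involves at most $2\gamma N+2$ draws, so its law is a trigonometric polynomial in $\theta$ of at most that degree. Take the smallest admissible $J\ge2\gamma N+2$. By Lemma 9(iv), the two populations give exactly the same law of $\hat D$. The risk is therefore at least $\|f_1\|_\rho^2\ge c(1+\gamma N)^{-4rh}$. □

## Appendix

*Proof of Lemma 5.* Fejér's identity
$$F_m=\frac1{m^2}\sum_{|j|<m}(m-|j|)T_{|j|}$$
expresses $F_m$ as a convex combination of Chebyshev polynomials. In particular, $q(1)=1$. The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials. It equals $1$ for $\zeta$, and the three-term recurrence bounds it by $3^j$ for $T_j$. Hence $\sum_n|w_n|\le27^m$.

Put $v=S(1-z)$, so that $\zeta=(1-v/(2S))^b$, and let $-1\le v\le2S+1$. On this interval,
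$$-1\le\zeta\le e^{1/(2m^2)}\le1+m^{-2},\qquad|d\zeta/dv|\le m^{-2}.$$
For $j\le m$, the trigonometric and hyperbolic formulas for $T_j$ give $|T_j|\le3$ and $|T_j'|\le3m^2$ on $[-1,1+m^{-2}]$. So $G(v)=\zeta F_m(\zeta)$ and $G'(v)$ are bounded by absolute constants.

For $0<v\le2S$ we have $0\le\zeta\le e^{-v/(2m^2)}$, and therefore
$$0\le G(v)\le\frac{2\zeta}{m^2(1-\zeta)}\le\frac4v.$$
For $2S\le v\le2S+1$ we have $|G(v)|\le|\zeta|\le1/(2S)\le2/v$. The factor $z^{mb}$ and its derivative in $v$ are bounded by $e$. Thus $Q(v)=q(1-v/S)$ satisfies
$$|Q(v)|\le C(2+v)^{-3},\qquad|Q'(v)|\le C(2+v)^{-2},\qquad-1\le v\le2S+1.\tag{25}$$

Take a smooth cutoff $0\le\chi_1\le1$ supported in $[-1,2S+1]$, equal to $1$ on $[-\frac12,2S+\frac12]$, with $|\chi_1'|\le4$. Take a fixed smooth function $\chi_0$ supported in $[-2,-1]$ with integral $1$. Define
$$\tilde Q=\chi_1Q-\chi_0\int\chi_1Q,\qquad\psi(\tau)=\frac1{2\pi}\int\tilde Q(v)e^{\mathrm i\tau v}\,dv.$$
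Then $\psi$ is a Schwartz function, and Fourier inversion gives (11).

By (25), the norms $\|\tilde Q\|_{L^2}$, $\|\tilde Q'\|_{L^2}$ and $\|v\tilde Q\|_{L^1}$ are bounded by absolute constants. The first two bounds give $\int|\psi|\le C$, by the Schwarz inequality and Plancherel's theorem. The third, together with $\int\tilde Q=0$, gives $|\psi(\tau)|\le C|\tau|$. Hence $\int|\psi(\tau)|\,|\tau|^{-1}\,d\tau\le C$. □
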